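\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mle}{{\hat\omega}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}

\title{\bf Median bias correction and Gaussian isoperimetry for likelihoods with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Median bias correction evaluates a profile likelihood at the median of the estimator, and so calibrates confidence limits at the single level one half. We give conditions under which this controls all other levels. After the correction, the chi-squared interval of level $1-\alpha$ misses on each side with probability at most $\alpha/2+O(\eps\log(1/\eps))$, for every Borel measurable parameter of interest and without asymptotic normality. The observations are independent and satisfy a Poincar\'e inequality, the standardized score is Lipschitz in the data, and $\eps$ bounds the influence of one observation and the variation of the derivatives of the score in operator norm. The number $p$ of parameters does not enter otherwise. In a class of regression models with smooth concave log-likelihood and sub-Gaussian design, the error vanishes whenever $p=o(n)$. The bound is attained by nearly linear parameters. It can fail for discrete data and for $p$ proportional to $n$. The main tool is a Gaussian isoperimetric inequality for sums of independent vectors with small Poincar\'e constants. It holds for general Borel sets, with a dimension-free error, even where the central limit theorem fails.
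\end{abstract}

\section{Introduction}\label{section:1}

A confidence curve \citep{Bir61} displays nested confidence intervals at all levels, and a confidence distribution does the same for one-sided limits; see \citet{Sch16}. In applications both are usually read off a profile likelihood. If $\omega$ is the full parameter and $w(\omega)$ is the log-likelihood ratio, the interval for $\theta=\psi(\omega)$ is the range of $\psi$ over the region $w(\omega)\leq t^2$, and each of its ends is supposed to be wrong with probability $1-\Phi(t)$. For $\mle\sim{\rm N}(\omega,I_p)$ this is exact when $\psi$ is linear. For the length $\psi(\omega)=|\omega|$, the example of \citet{Ste59}, it is badly wrong when $p$ is large, because $|\mle|$ then exceeds $|\omega|$ by many standard errors.

\citet{Sch07} proposed to evaluate the profile likelihood at the median $b(\theta)$ of $\hat\theta=\psi(\mle)$ instead of at $\theta$. By construction this repairs the confidence limit of level one half. \citet{DeB18} found that it does much more: in continuous one-parameter exponential families and in normal transformation families, the corrected confidence curve has equal tails at all levels, to the third order. They expected the method to work in much greater generality. They left open the case of nuisance parameters, and raised the question of how the correction affects the chi-squared calibration. Their proofs compare asymptotic expansions, and these are not available when the bias is large or the parameter is not smooth.

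In this paper we show that the median controls the other levels for a geometric reason, which needs no expansion. Let $r(b)$ be the directed profile likelihood and let $m$ be a median of $\hat\theta$. Our main result, Theorem \ref{theorem:3}, gives
\begin{equation}\label{eq:main}
  \max\big\{\Prob(r(m)>t),\ \Prob(r(m)<-t)\big\}
  \leq 1-\Phi(t)+C\eps\log(1/\eps),\qquad t\geq0,
\end{equation}
for \emph{every} Borel function $\psi$. All assumptions are on the model. The observations are independent and satisfy a Poincar\'e inequality, and the standardized score is Lipschitz in the data. The number $\eps$ bounds the influence of a single observation on the score, and the variation of the derivatives of the score over a region that contains the estimate with high probability. Thus $\theta$ may be a maximum, a quantile or a norm of many effects, and $r(m)$ need not be close to normal. For nearly linear $\psi$ we have equality in \eqref{eq:main} up to the error term. It also follows, for continuous $\psi$ and $\eps\to0$, that the \emph{uncorrected} profile likelihood limits are asymptotically valid at all levels if and only if $\hat\theta$ is asymptotically median unbiased. We verify the assumptions for a class of regression models with smooth concave log-likelihood, where sub-Gaussian designs allow $p=o(n)$ parameters. The result does not supply the median. It reduces inference at all levels to finding or bounding that one quantile.

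Likelihood theory in growing dimension has mostly aimed at a normal or chi-squared limit for smooth parameters. See \citet{Por88} for exponential families, \citet{Sar03} for stratified models, and \citet{Tan20} for the modified directed likelihood of \citet{Bar86}. For linear contrasts in regression, normality about a possibly biased centre is known from \citet{Mam89} and \citet{Lei18}. For nonsmooth parameters in fixed dimension, limit laws depend on tangent cones \citep{Che54,Nam26}. Reduction of median bias for smooth parameters is developed by \citet{Ken17} and \citet{Ben26}. The closest statistical result is that of \citet{Kuc23,Kuc24}, who turn any median unbiased estimator into a valid interval by splitting the sample. Splitting widens the interval even in the normal model. The intervals studied here use the whole sample, and they are the usual likelihood intervals when there is no bias.

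In the normal shift model, \eqref{eq:main} is an immediate consequence of the Gaussian isoperimetric inequality of \citet{Bor75} and \citet{Sud78}. Multivariate central limit theorems \citep{Ben03,Cou19,Zhi26} cannot carry it over to our setting, in which the score may be far from normal. Dimension-free concentration under a Poincar\'e inequality \citep{BL97} does apply, but it does not give the normal quantiles that a confidence limit requires. \citet{Joh04} and, in any dimension, \citet{Cou20} proved that the Poincar\'e constant of a standardized sum tends to the Gaussian value, which is a statement about variances. Theorem \ref{theorem:2} shows that the isoperimetric inequality itself holds in the limit, uniformly in the dimension, at a rate that is optimal up to a logarithm. Its proof starts from the functional method of \citet{Bob97}, in the martingale form of \citet{Cap97} and \citet{Bar00}.

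The paper proceeds as follows. Section \ref{section:2} defines the corrected confidence curve and the isoperimetric property that makes it valid. Section \ref{section:3} treats the normal shift family, and Section \ref{section:4} contains the main results. Section \ref{section:5} discusses their limits, with two examples. The proofs for Section \ref{section:4} and two technical lemmas are in the Appendix.

\section{Profile likelihood confidence curves}\label{section:2}

Let the data $X$ have a continuous log-likelihood $\ell(\omega)$ on an open set $\Omega\subset\RR^p$, with maximum likelihood estimator $\mle$. Write
$$w(\omega)=2\{\ell(\mle)-\ell(\omega)\},\qquad w(A)=\inf_{\omega\in A}w(\omega),$$
with $w(\emptyset)=\infty$. On samples where the maximum does not exist, we give $\mle$ a fixed value and set $w\equiv0$. We use $|\cdot|$ for the Euclidean norm, $d(y,A)$ for Euclidean distance and $\|\cdot\|$ for the operator norm. Lipschitz constants refer to Euclidean norms, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

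The parameter of interest is $\theta=\psi(\omega)$. It is estimated by $\hat\tau=\tau(\mle)$, where $\psi$ and $\tau$ are real Borel functions. The basic choice is $\tau=\psi$, but $\tau$ may include any analytic or simulation-based adjustment. The directed likelihood of $\tau$ is
\begin{equation}\label{eq:r}
  r(b)=w(\{\tau\leq b\})^{1/2}-w(\{\tau\geq b\})^{1/2}.
\end{equation}
At least one of the two terms is zero. When $\tau$ is continuous and the likelihood regions are connected, $r$ is the usual signed root of the profile log-likelihood ratio. The uncorrected distribution estimator is $H(\theta)=1-\Phi(r(\theta))$ with $\tau=\psi$.

With nuisance parameters, the median of $\hat\tau$ need not be a function of $\theta$ alone. We therefore take non-decreasing functions $b_-\leq b_+$, possibly with infinite values, such that
\begin{equation}\label{eq:b}
  \Prob(\hat\tau\leq b_+(\theta);\omega)\geq\half,\qquad
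  \Prob(\hat\tau\geq b_-(\theta);\omega)\geq\half,\qquad\theta=\psi(\omega).
\end{equation}
If $m(\omega)$ is a median of $\hat\tau$, one can always use $b_+(\theta)=\sup\{m(\omega):\psi(\omega)\leq\theta\}$ and $b_-(\theta)=\inf\{m(\omega):\psi(\omega)\geq\theta\}$. The {\it median bias corrected} distribution estimator is
\begin{equation}\label{eq:Hstar}
  H^*(\theta)=1-\Phi\Big(w(\{\tau\leq b_+(\theta)\})^{1/2}-w(\{\tau\geq b_-(\theta)\})^{1/2}\Big),
\end{equation}
and its confidence curve is $cc^*(\theta)=|1-2H^*(\theta)|$. Since $H^*$ is non-decreasing, the level sets of $cc^*$ are nested intervals.

If $\tau=\psi$ has an increasing median function $b(\theta)$, we take $b_-=b_+=b$ and get $H^*(\theta)=1-\Phi(r(b(\theta)))$. This is the correction of \citet{DeB18}, with chi-squared calibration in place of the simulated distribution of $r(b(\theta))^2$. If instead $\hat\tau$ is median unbiased for $\theta$, we take $b_\pm(\theta)=\theta$, and $cc^*$ is the profile likelihood curve of $\tau$.

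\begin{definition}\label{definition:1}
A non-decreasing, sample dependent function $H$ is honest at $\omega$ with error $e\geq0$ if, for $\theta=\psi(\omega)$ and all $u\in(0,\half]$,
$$\Prob(H(\theta)<u;\omega)\leq u+e,\qquad \Prob(H(\theta)>1-u;\omega)\leq u+e.$$
\end{definition}

The interval $\{\theta:|1-2H(\theta)|\leq1-\alpha\}$ then misses on each side with probability at most $\alpha/2+e$. An exact confidence distribution satisfies the definition with equality and $e=0$. The next property makes no reference to a parameter of interest.

\begin{definition}\label{definition:2}
The likelihood is isoperimetric at $\omega$ with error $e\geq0$ if, for every Borel set $A\subset\Omega$, every $a\geq-1$ and every $t\geq0$,
\begin{equation}\label{eq:iso}
  \Prob(\mle\in A;\omega)\geq\Phi(a)\quad\Longrightarrow\quad
  \Prob(w(A)\leq t^2;\omega)\geq\Phi(a+t)-e.
\end{equation}
\end{definition}

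We measure the median bias of $\hat\theta=\psi(\mle)$ by
$$\beta=\max\{\Prob(\hat\theta>\theta;\omega),\ \Prob(\hat\theta<\theta;\omega),\ \half\}-\half.$$

\begin{proposition}\label{proposition:1}
Let the likelihood be isoperimetric at $\omega$ with error $e$, and let $\psi$ and $\tau$ be Borel functions. If $m$ is a median of $\hat\tau$ under $\omega$ and $t\geq0$, then
\begin{equation}\label{eq:tails}
  \max\big\{\Prob(r(m)>t;\omega),\ \Prob(r(m)<-t;\omega)\big\}\leq1-\Phi(t)+e.
\end{equation}
Moreover, at $\omega$, $H^*$ is honest with error $e$ and the uncorrected $H$ is honest with error $3\beta+e$.
\end{proposition}

\begin{proof}
By symmetry we consider one tail. If $r(m)>t$ then $w(\{\tau\leq m\})>t^2$, so \eqref{eq:iso} with $a=0$ gives \eqref{eq:tails}. The same argument with $A=\{\tau\leq b_+(\theta)\}$ applies to $H^*$.

Now let $\tau=\psi$. If $\beta\leq1/4$, use $A=\{\psi\leq\theta\}$ and $a=\Phi^{-1}(\half-\beta)\geq-1$. An interval of length $|a|$ has normal probability at most $2\beta$, so
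$$\Prob(r(\theta)>t)\leq1-\Phi(a+t)+e\leq1-\Phi(t)+2\beta+e.$$
If $\beta>1/4$, then $\Prob(r(\theta)>t)\leq\Prob(\hat\theta>\theta)\leq\half+\beta\leq3\beta$.
\end{proof}

The number $a$ in this proof plays the role of the bias constant $z_0$ of \citet{Efr87}.

\section{Normal shift family}\label{section:3}

We start with the case in which there is no error term. It restates a classical inequality, and shows what can be expected in general.

\begin{theorem}\label{theorem:1}
Let $X\sim{\rm N}(\omega,\Sigma)$, with $\omega\in\RR^p$ and $\Sigma$ known and nonsingular. Then the likelihood is isoperimetric with error $0$ at every $\omega$. Hence $H^*$ is honest with error $0$ for all Borel $\psi$ and $\tau$.
\end{theorem}

\begin{proof}
After a linear transformation $\Sigma=I_p$, and then $\mle=X$ and $w(A)=d(X,A)^2$. The inequality of \citet{Bor75} and \citet{Sud78} states that $\Prob(X\in A)\geq\Phi(a)$ implies $\Prob(d(X,A)\leq t)\geq\Phi(a+t)$.
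\end{proof}

As an illustration, take $\Sigma=I_p$ and $\theta=|\omega|$. Here $r(b)=|X|-b$ for $b\geq0$, and $b(\theta)^2$ is the median of a noncentral chi-squared distribution. Let $p\to\infty$ with $\theta^2/p\to c<\infty$. Then $r(\theta)\to\infty$ in probability, so the uncorrected intervals have coverage tending to zero. By the delta method, $r(b(\theta))$ is asymptotically normal with mean zero and variance $(1+2c)/(2+2c)<1$.

The two tails need not be equal. For $p=2$, $\theta=\max(\omega_1,\omega_2)$ and $\omega=0$, we have $\Prob(r(m)<-t)=\Phi(m-t)^2$, while $\Prob(r(m)>t)\geq1-\Phi(m+t)$, which is much larger when $t$ is large. So tail symmetry fails for general parameters even in the normal model, and a bound on each tail is the property to look for.

\section{Models with many parameters}\label{section:4}

\textit{4.1 Isoperimetry for sums.}$\quad$
A Euclidean random vector $X_i$ satisfies a Poincar\'e inequality with constant $K$ if
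\begin{equation}\label{eq:P}
  \Var\,h(X_i)\leq K\,\E|\nabla h(X_i)|^2
\end{equation}
for all continuously differentiable $h$ with bounded gradient. Rescaling reduces $K$ to $1$. Every log-concave distribution satisfies such an inequality \citep{Bob99}, and no nondegenerate lattice distribution does.

\begin{theorem}\label{theorem:2}
Let $X_1,\ldots,X_n$ be independent, each satisfying \eqref{eq:P} with constant $1$, and let
$$Y=\sum_{i=1}^n s_i(X_i)+R(X_1,\ldots,X_n)\in\RR^p.$$
Assume that the maps $s_1,\ldots,s_n$ and $R$ are $\eps$-Lipschitz, with $0<\eps\leq\half$, and that $\sum_i\Cov\,s_i(X_i)\preceq I_p$. If $A$ is a Borel set with $\Prob(Y\in A)\geq\Phi(a)$ and $a\geq-2$, then
\begin{equation}\label{eq:sum}
  \Prob(d(Y,A)\leq t)\geq\Phi(a+t)-C\eps\log(1/\eps),\qquad t\geq0,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The proof is in the Appendix, and its idea is as follows. We reveal the observations one at a time and follow the conditional probability of a smoothed neighbourhood of $A$. If each increment of this martingale were small and linear in $s_k(X_k)$, Bobkov's argument would apply and only the covariance would matter. The Poincar\'e inequality bounds the nonlinear part of an increment by $\eps$ times the increment of a second martingale, the conditional expectation of the gradient. The squared increments of the second martingale have a telescoping sum, whatever the dimension.

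The remainder $R$ need not be small. Only its Lipschitz constant is restricted, and this is what allows a large bias. Nor does the theorem follow from a normal approximation. Let $Y$ have $p$ independent coordinates, each a standardized sum of $\nu$ independent exponential variables. The unit exponential law has Poincar\'e constant $4$, so the theorem applies with $\eps=2\nu^{-1/2}$ for all $p$. Yet the $1$-Lipschitz function $p^{-1/2}\sum_j\sin Y_j$ has variance at most one and mean of exact order $(p/\nu)^{1/2}$ for large $\nu$, against mean zero under ${\rm N}(0,I_p)$. The normal approximation thus breaks down when $p/\nu\to\infty$.

The same example shows that the rate is optimal up to the logarithm. Take $p=1$ and let $A$ be the half-line below the median. By an Edgeworth expansion, the left side of \eqref{eq:sum} is $\Phi(t)-t^2\phi(t)/(3\nu^{1/2})+O(\nu^{-1})$.
\medskip

\textit{4.2 Honest confidence distributions.}$\quad$
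Let $X=(X_1,\ldots,X_n)$ have independent components, not necessarily identically distributed, whose log-likelihoods are twice continuously differentiable in $\omega$. Write $U(\omega;x)=\sum_iU_i(\omega;x_i)$ for the score and $j(\omega;x)$ for the observed information. Fix the true value, and make an affine change of parameter so that the true value is $0$ and $\Cov\,U(0;X)=I_p$. For constants $K\geq1$ and $0<\eps\leq1/4$, with $L=\log(1/\eps)$, we assume the following.

\begin{itemize}
\item[(A1)] Each $X_i$ satisfies \eqref{eq:P} with constant $1$.
\item[(A2)] Each map $x_i\mapsto U_i(0;x_i)$ is $\eps$-Lipschitz, and $x\mapsto U(0;x)$ is $K$-Lipschitz.
\item[(A3)] There are a convex set $B\subset\Omega$ and an event $\cE$ with $\Prob(\cE)\geq1-\eps$ such that:
\begin{itemize}
\item[(a)] on $\cE$ the estimate $\mle$ exists, and $B$ contains the ball $\{|\omega-\mle|\leq L\}$ and the region $\{w(\omega)\leq L^2\}$;
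\item[(b)] $\|j(\omega;x)-I_p\|\leq\eps$ for $\omega\in B$ and $x\in\cE$;
\item[(c)] for each $\omega\in B$, the map $x\mapsto U(\omega;x)-U(0;x)$ is $\eps$-Lipschitz on $\cE$.
\end{itemize}
\end{itemize}

The likelihood ratio does not depend on the coordinates used for each observation, so these may be chosen freely, and may depend on the true value. Condition (A2) says that no observation dominates. Condition (A3) says that the derivatives of the score, in the parameter and in the data, are stable in operator norm. Nothing is assumed about $|\mle-U(0;X)|$, which may tend to infinity.

\begin{theorem}\label{theorem:3}
Assume {\rm(A1)--(A3)}. There is a constant $C$, depending only on $K$, such that the following statements hold at the true value with $e=C\eps\log(1/\eps)$.
\begin{itemize}
\item[\rm(i)] The likelihood is isoperimetric with error $e$. Hence, for all Borel $\psi$ and $\tau$, \eqref{eq:tails} holds and $H^*$ is honest with error $e$.
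\item[\rm(ii)] If $\psi$ is continuous, the smallest error $e_0$ with which the uncorrected $H$ is honest satisfies $\beta-e\leq e_0\leq3\beta+e$.
\item[\rm(iii)] Suppose that $\tau(\omega)-v^\top\omega$ is $\eps|v|$-Lipschitz on $B$ for some $v\neq0$. Then, for every median $m$ of $\hat\tau$,
$$\sup_t|\Prob(r(m)\leq t)-\Phi(t)|\leq e.$$
\end{itemize}
\end{theorem}

The proof is in the Appendix. By part (iii), the bound in part (i) is attained. If $\tau$ is nearly linear and $b_-(\theta)=b_+(\theta)$ is its median, then $H^*(\theta)$ is uniformly distributed up to the error $e$, so that $cc^*$ is tail-symmetric to that order, however large the bias. The constant does not depend on $\psi$, $\tau$ or the true value. The conclusions are therefore uniform over any set of true values on which (A1)--(A3) hold.

In an exponential family with canonical parameter, (A3)(c) is automatic and $j$ is not random. Consider $k$ independent samples of size $\nu$ from a fixed regular exponential family, each with its own parameter. Let the true parameters lie in a compact set on which the canonical statistic has a bounded Poincar\'e constant. By Bernstein's inequality, with probability at least $1-1/\nu$ all $k$ estimates are within $O(\{\log(k\nu)/\nu\}^{1/2})$ of their targets, provided this quantity is small. Taking for $B$ a product of balls, and using concavity of $\ell$ for the likelihood region, we obtain (A1)--(A3) with $\eps=O(\nu^{-1/2}\{(\log k)^{1/2}+\log\nu\})$. Theorem \ref{theorem:3}(i) then covers every Borel function of the $k$ parameters when $\nu\to\infty$ and $\log k=o(\nu)$.
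\medskip

\textit{4.3 Regression models.}$\quad$
Let the $X_i$ be independent, with densities $\exp l(x,z_i^\top\omega)$ on a fixed interval, where $\omega\in\RR^p$ and the design vectors $z_1,\ldots,z_n$ span $\RR^p$. Let $\eta_i$ be the true value of $z_i^\top\omega$. With subscripts denoting partial derivatives, we assume the following for some $K\geq1$.

\begin{itemize}
\item[(R)] The function $l(x,\eta)$ is concave in $\eta\in\RR$, and $l_\eta$ is twice continuously differentiable. The derivatives $l_{\eta\eta}$, $l_{\eta x}$, $l_{\eta\eta\eta}$ and $l_{\eta\eta x}$ are bounded by $K$ in absolute value. At each $\eta_i$ the Fisher information $\iota_i$ is at least $1/K$, and \eqref{eq:P} holds with constant $K$.
\end{itemize}

This covers linear models with a smooth error density $\edr^{-V}$, where $V$ is convex and $V''$ and $V'''$ are bounded. Logistic and skewed hyperbolic errors are examples. It also covers canonical generalized linear models generated by a log-concave density on a bounded interval, when the $\eta_i$ are bounded. The design enters through the single number
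$$\lambda=\max_{|J|=p}\ \max_{v\neq0}\ \frac{\sum_{i\in J}(z_i^\top v)^2}{\sum_{i=1}^n(z_i^\top v)^2},$$
the largest joint leverage of $p$ observations.

\begin{theorem}\label{theorem:4}
Under {\rm(R)}, parts {\rm(i)} and {\rm(ii)} of Theorem \ref{theorem:3} hold with $e=C\lambda^{1/5}\log(\edr/\lambda)$, where $C$ depends only on $K$. So does the conclusion of part {\rm(iii)}, for every nonzero linear $\tau$.
\end{theorem}

Suppose the $z_i$ are drawn independently from centred isotropic distributions with uniformly bounded sub-Gaussian norm, and let $p=o(n)$. Apply the singular value bounds of \citet[Theorem 4.6.1]{Ver18} to the whole design and to each of its at most $(\edr n/p)^p$ subsets of size $p$. This gives $\lambda=O((p/n)\log(\edr n/p))$ with probability tending to one. For such designs, the error in Theorem \ref{theorem:4} tends to zero throughout the range $p=o(n)$.

\section{Discussion}\label{section:5}

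Under (A1)--(A3) with $\eps$ small, a profile likelihood limit can be appreciably anti-conservative only through median bias. Curvature or lack of smoothness of the parameter of interest may move the centre of the confidence curve. Once the centre is restored, they can only make the curve conservative. This gives a precise form to the expectation of \citet{DeB18}. It is a first-order statement, and we make no claim of third-order accuracy.

The argument is not confined to scalar parameters. Let $\mathcal R(\mle)$ be a confidence set of level one half for a vector, a curve or a ranking. Apply \eqref{eq:iso} to the set of those $\omega$ for which $\mathcal R(\omega)$ contains the true value, assuming that it is a Borel set. Then, for $t>0$, the union of $\mathcal R(\omega)$ over $\{w(\omega)<t^2\}$ has coverage at least $\Phi(t)-e$, whatever the dimension of the target.

The median itself remains to be found. Median unbiased estimators need not exist for nondifferentiable parameters \citep{Hir12}, and the bounds in \eqref{eq:b} may then be far apart. On the other hand, any approximate correction that depends on the data through $\mle$ can be absorbed into $\tau$. By the proof of Proposition \ref{proposition:1}, the profile likelihood limits of $\tau$ are then honest for $\theta$, with error $e$ plus three times the remaining median bias. No smoothness of the correction has to be checked.

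Two examples show that the restrictions on dimension and on discreteness cannot simply be dropped.
\medskip

\textit{Example 1.}$\quad$
Let $X\sim{\rm N}(Z\zeta,\sigma^2I_n)$, with $Z$ of full rank $q=p-1$ and $\sigma$ unknown. The estimator of a contrast in $\zeta$ is exactly median unbiased, and $r^2=n\log\{1+T^2/(n-q)\}$ with $T$ a Student variable. If $q/n\to c\in(0,1)$, then $r$ is asymptotically ${\rm N}(0,1/(1-c))$, and \eqref{eq:tails} cannot hold with $e\to0$.

If $q/n\to0$, Theorem \ref{theorem:3} applies. By invariance we may take the true value to be $(\zeta,\sigma)=(0,1)$, with $Z^\top Z=I_q$ and all leverages equal to $q/n$. Use the parameter $\omega=(\zeta,(2n)^{1/2}\log\sigma)$. Write each observation as an increasing function of a Laplace variable, of which both $x_i$ and $x_i^2$ are Lipschitz functions. For small fixed $\gamma$ and large $n$, direct differentiation gives (A1)--(A3) with $\eps=O(\gamma)$ and
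$$B=\{|\zeta|<\gamma n^{1/2},\ |\log\sigma|<\gamma\},\qquad
\cE=\{|Z^\top x|^2\leq\gamma^4n,\ \big||x|^2-n\big|\leq\gamma^2n\}.$$
\medskip

\textit{Example 2.}$\quad$
Take $p$ independent binomial counts with index $\nu$, each with its own success probability, and let all true probabilities be $\half$. Suppose that $p/\nu^2\to\infty$ and $\log p=o(\nu)$. Let $A$ consist of the parameter points $(k_1,\ldots,k_p)/\nu$ with integer $k_j$, of which at most $p/2$ are odd. The number $N$ of odd counts is binomial with index $p$ and probability $\half$, so $\Prob(\mle\in A)\to\half$. By Pinsker's inequality $w(A)\geq4(N-p/2)/\nu$ when $\mle$ exists. Hence $\Prob(w(A)\leq t^2)\to\half$ for every $t$, and \eqref{eq:iso} fails. With $n=p\nu$ trials, this happens as soon as $p$ is of larger order than $n^{2/3}$, although the analogous continuous model is covered by Section 4.2. Which parameters escape this effect in discrete models is a question for further work.

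\appendix
\section*{Appendix}

Below, $C$ may change from line to line. It is absolute in the proof of Theorem \ref{theorem:2}, and depends only on $K$ in the other two proofs. All claims are trivial unless $\eps$, or $\lambda$, is small, and we assume this throughout. For $u\in(0,1)$ put
$$\cI(u)=\phi(\Phi^{-1}(u)),\qquad \cH(u)=-u\log u-(1-u)\log(1-u).$$
Both functions are concave and symmetric about $\half$, and $\cI''=-1/\cI$. Since $\phi(u+t)\leq\edr^{9/2}\phi(u)$ for $u\geq-3$ and $t\geq0$,
\begin{equation}\label{eq:shift}
  \Phi(a+t)-\Phi(a'+t)\leq\edr^{9/2}\{\Phi(a)-\Phi(a')\},\qquad-3\leq a'\leq a,\quad t\geq0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem:2}]
Let $g:\RR^p\to\RR$ be $1$-Lipschitz, and put
$$T=g(Y),\qquad\delta=16\eps,\qquad\Lambda(u)=\frac1{1+\edr^{-u}},\qquad
G(y)=\E\,\Lambda\Big(\frac{y-T}{\delta}\Big).$$
In Steps 1--4 we prove that, at every $y$,
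\begin{equation}\label{eq:diff}
  \cI(G)\leq G'+C\eps\Big\{G'\log\frac1{\delta G'}+\cH(G)\Big\}.
\end{equation}
For this we may assume that $g$, $R$ and the $s_i$ are smooth. Indeed, mollification approximates them uniformly without increasing Lipschitz constants. The covariance bound is restored by multiplying the $s_i$ by a factor that is at most one and tends to one, and \eqref{eq:diff} passes to the limit.

\smallskip
\emph{Step 1: three martingales.} Let $\nabla_k$ denote differentiation in $x_k$, and let $\E_k$ denote integration over $X_{k+1},\ldots,X_n$. Put $\xi=\nabla g(Y)$ and $u_k=(\nabla_kR)^\top\xi$. Then
$$\nabla_kT=(\nabla s_k)^\top\xi+u_k,\qquad|\xi|\leq1,\qquad
\sum_k|u_k|^2\leq\eps^2,\qquad|\nabla_kT|\leq2\eps.$$
Fix $y$, let $M=\Lambda((T-y)/\delta)$ and $D=M(1-M)/\delta$, and define
$$M_k=\E_kM,\qquad D_k=\E_kD,\qquad N_k=\E_k(D\xi).$$
Thus $M_0=1-G(y)$, $D_0=G'(y)$ and $|N_k|\leq D_k$. With $\bar u_k=\E_k(Du_k)$,
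\begin{equation}\label{eq:grad}
  \nabla_kM_k=(\nabla s_k)^\top N_k+\bar u_k,\qquad|\nabla_kM_k|\leq2\eps D_k.
\end{equation}
Write $\Delta M_k=M_k-M_{k-1}$, and similarly for other sequences. Put
$$v_k=\E_{k-1}(\Delta M_k)^2,\qquad q_k=\E_{k-1}(\Delta D_k)^2,\qquad
\mu_k=\min(M_k,1-M_k),$$
and $\cD=D_0\log\{1/(\delta D_0)\}$. Since $\delta D\leq\min(M,1-M,1/4)$, we have $\mu_k\geq\delta D_k$ and $\cD\geq D_0$.

Because $|\Lambda''|\leq\Lambda'=\Lambda(1-\Lambda)$ and $2\eps/\delta=1/8$, each of $V=M$, $1-M$, $D$ satisfies $|\nabla_kV|\leq V/8$. The same then holds for $M_k$, $1-M_k$ and $D_k$, so Lemma \ref{lemma:1} applies to them as functions of $X_k$. We sum its last inequality over $k$. The right sides telescope, and $D\leq1/\delta$ and $\cH\geq0$ give
\begin{equation}\label{eq:ent}
  \sum_k\E\frac{q_k}{D_{k-1}}\leq3\cD,\qquad
  \sum_k\E\frac{v_k}{\mu_{k-1}}\leq3\cH(M_0).
\end{equation}

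\emph{Step 2: the increments are nearly linear.} Let $\xi_k=N_k/D_k$, so that $|\xi_k|\leq1$. We have
$$\Delta N_k=D_k\Delta\xi_k+\xi_{k-1}\Delta D_k=D_{k-1}\Delta\xi_k+\xi_k\Delta D_k.$$
Hence $|\Delta N_k|\leq\min(D_k,D_{k-1})|\Delta\xi_k|+|\Delta D_k|$, and
$$\frac{|\Delta N_k|^2}{D_{k-1}}\leq2D_k|\Delta\xi_k|^2+2\frac{(\Delta D_k)^2}{D_{k-1}}.$$
Since $D_k$ and $N_k$ are martingales,
$$\E_{k-1}(D_k|\Delta\xi_k|^2)=\E_{k-1}(D_k|\xi_k|^2)-D_{k-1}|\xi_{k-1}|^2.$$
The expectations of these terms sum to at most $D_0$. By \eqref{eq:ent},
\begin{equation}\label{eq:N}
  \sum_k\E\frac{|\Delta N_k|^2}{D_{k-1}}\leq8\cD.
\end{equation}

Next, $|\bar u_k|^2\leq D_k\E_k(D|u_k|^2)\leq\eps^2D_k^2$ by the Cauchy--Schwarz inequality. Use the first bound when $D_k\leq2D_{k-1}$. Otherwise $D_k\leq2\Delta D_k$, and we use the second. Thus
$$|\bar u_k|^2\leq2D_{k-1}\E_k(D|u_k|^2)+4\eps^2(\Delta D_k)^2,$$
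and
\begin{equation}\label{eq:u}
  \sum_k\E\frac{|\bar u_k|^2}{D_{k-1}}\leq2\eps^2D_0+12\eps^2\cD\leq14\eps^2\cD.
\end{equation}

By \eqref{eq:grad}, the function $M_k-N_{k-1}^\top s_k(X_k)$ has gradient $(\nabla s_k)^\top\Delta N_k+\bar u_k$ in $X_k$. Apply \eqref{eq:P} to it, and use $(\alpha_1+\alpha_2)^2\leq(1+\eps)\alpha_1^2+(2/\eps)\alpha_2^2$. With $\Gamma_k=\Cov\,s_k(X_k)$, this gives
\begin{equation}\label{eq:v}
  v_k\leq(1+\eps)N_{k-1}^\top\Gamma_kN_{k-1}+e_k,\qquad
  e_k=\frac4\eps\,\E_{k-1}\big(\eps^2|\Delta N_k|^2+|\bar u_k|^2\big).
\end{equation}
By \eqref{eq:N} and \eqref{eq:u},
\begin{equation}\label{eq:e}
  \sum_k\E\frac{e_k}{D_{k-1}}\leq88\,\eps\cD.
\end{equation}

\emph{Step 3: third moments.} Let $h=\Delta M_k$. By \eqref{eq:P}, \eqref{eq:grad} and Lemma \ref{lemma:1}, $v_k\leq4\eps^2\E_{k-1}D_k^2\leq5\eps^2D_{k-1}^2$. Applying \eqref{eq:P} to $h^2$, we get
\begin{align*}
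  \E_{k-1}h^4&\leq v_k^2+16\eps^2\E_{k-1}(h^2D_k^2)\\
  &\leq v_k^2+32\eps^2D_{k-1}^2v_k+\half\E_{k-1}h^4+512\,\eps^4\E_{k-1}(\Delta D_k)^4.
\end{align*}
Lemma \ref{lemma:1} bounds the last expectation by $D_{k-1}^2q_k$. Therefore $\E_{k-1}h^4\leq C\eps^2D_{k-1}^2(v_k+\eps^2q_k)$, and
$$\E_{k-1}|h|^3\leq(v_k\,\E_{k-1}h^4)^{1/2}\leq C\eps D_{k-1}(v_k+\eps^2q_k).$$
Put $c_k=\E_{k-1}|h|^3/\mu_{k-1}$. From $\mu_{k-1}\geq\delta D_{k-1}$ and \eqref{eq:ent},
\begin{equation}\label{eq:c}
  \sum_k\E\frac{c_k}{D_{k-1}}\leq C\eps\{\cH(M_0)+\cD\}.
\end{equation}

\emph{Step 4: Bobkov's functional.} Let $\Sigma_k=\Gamma_1+\cdots+\Gamma_k$, with $\Sigma_0=0$, and
$$\Psi_k=\big\{\cI(M_k)^2+(1+\eps)N_k^\top\Sigma_kN_k\big\}^{1/2}.$$
Lemma \ref{lemma:2} and \eqref{eq:v}, followed by Jensen's inequality for the Euclidean norm, give
\begin{align*}
  \Psi_{k-1}^2&\leq\{\E_{k-1}\cI(M_k)\}^2+(1+\eps)N_{k-1}^\top\Sigma_kN_{k-1}+e_k+c_k\\
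  &\leq(\E_{k-1}\Psi_k)^2+e_k+c_k.
\end{align*}
We compare $\Psi_k$ with the martingale $\bar\Psi_k=\E_k\{\cI(M)+(1+\eps)D\}$. We have $\bar\Psi_k\geq D_k$, and $\bar\Psi_n\geq\Psi_n$ because $\Sigma_n\preceq I_p$. The quantity
$$W=\bar\Psi_{k-1}+\E_{k-1}(\Psi_k-\bar\Psi_k)^+$$
is at least $\E_{k-1}\Psi_k$ and at least $D_{k-1}$. Hence $\Psi_{k-1}\leq(W^2+e_k+c_k)^{1/2}\leq W+(e_k+c_k)/(2D_{k-1})$, so that
$$(\Psi_{k-1}-\bar\Psi_{k-1})^+\leq\E_{k-1}(\Psi_k-\bar\Psi_k)^++\frac{e_k+c_k}{2D_{k-1}}.$$
Take expectations and sum over $k$. By \eqref{eq:e} and \eqref{eq:c},
$$\cI(M_0)=\Psi_0\leq\E\,\cI(M)+(1+\eps)D_0+C\eps\{\cD+\cH(M_0)\}.$$
Since $\cI(u)\sim u\{2\log(1/u)\}^{1/2}$ as $u\to0$, we have $\cI(M)\leq C\delta D\log\{1/(\delta D)\}$. Jensen's inequality then gives $\E\,\cI(M)\leq C\delta\cD$. This proves \eqref{eq:diff}.

\smallskip
\emph{Step 5: integration.} Take $g=d(\cdot,A)$ and $L=\log(1/\eps)$. At points where $\eps\leq G\leq1-\eps$, concavity gives $\cI(G)\geq\half\min(G,1-G)\geq\eps/2$, and so $\cH(G)\leq CL\,\cI(G)$. The function $u\log\{1/(\delta u)\}$ increases on $(0,1)$ when $\eps$ is small. If $G'\leq\cI(G)$, it follows that $G'\log\{1/(\delta G')\}\leq CL\,\cI(G)$. Whether or not $G'\leq\cI(G)$, we conclude from \eqref{eq:diff} that
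\begin{equation}\label{eq:slope}
  \frac{d}{dy}\Phi^{-1}(G(y))=\frac{G'}{\cI(G)}\geq1-\kappa
  \qquad\mbox{when }\eps\leq G\leq1-\eps,
\end{equation}
where $\kappa=C\eps L\leq\half$.

Put $y_0=\delta L$, and define $a'\geq-3$ by $\Phi(a')=\Phi(a)-\eps$. Since $\Lambda(-L)=1-\Lambda(L)\leq\eps$,
$$G(y_0)\geq\Phi(a')\geq\eps,\qquad\Prob(T\leq t)\geq G(t-y_0)-\eps.$$
If $t\leq2y_0$, then \eqref{eq:sum} follows from $\Prob(T\leq t)\geq\Phi(a)$. It is also clear if $G(t-y_0)>1-\eps$. In the remaining case, integrate \eqref{eq:slope} over $[y_0,t-y_0]$, an interval of length $s=t-2y_0$. This gives
$$G(t-y_0)\geq\Phi(a'+(1-\kappa)s)\geq\Phi(a'+s)-\kappa s\sup_{u\geq s/2-3}\phi(u)
\geq\Phi(a'+t)-C\eps L.$$
An application of \eqref{eq:shift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:3}]
Put $s_i=U_i(0;\cdot)$ and $S=U(0;\cdot)$, and define $R(x)=\mle(x)-S(x)$ on $\cE$. For $x,x'\in\cE$ write $\mle=\mle(x)$ and $\mle'=\mle(x')$. Both estimates solve their score equations, so
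\begin{align*}
  0&=\{U(\mle;x)-U(\mle';x)\}+\{U(\mle';x)-U(\mle';x')\}\\
   &=-\bar\jmath\,(\mle-\mle')+S(x)-S(x')+\rho.
\end{align*}
Here $\bar\jmath$ is the average of $j(\cdot;x)$ on the segment from $\mle'$ to $\mle$. By (A3), $\|\bar\jmath-I_p\|\leq\eps$ and $|\rho|\leq\eps|x-x'|$. Therefore
$$|\mle-\mle'|\leq\frac{K+\eps}{1-\eps}|x-x'|\leq2K|x-x'|$$
and
$$|R(x)-R(x')|=|(I_p-\bar\jmath)(\mle-\mle')+\rho|\leq3K\eps|x-x'|.$$
By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to $\RR^p$ extends to the whole space with the same constant. Extend $R$ in this way, and the $s_i$ if necessary. Then $Y=\sum_is_i(X_i)+R(X)$ satisfies the hypotheses of Theorem \ref{theorem:2} with $3K\eps$ in place of $\eps$, and $Y=\mle$ on $\cE$. Also, on $\cE$, Taylor's formula gives
\begin{equation}\label{eq:quad}
  (1-\eps)|\omega-\mle|^2\leq w(\omega)\leq(1+\eps)|\omega-\mle|^2,\qquad\omega\in B.
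\end{equation}

(i) Let $\Prob(\mle\in A)\geq\Phi(a)$ with $a\geq-1$. Then $\Prob(Y\in A)\geq\Phi(a)-\eps=\Phi(a')$ for some $a'\geq-2$. For $0\leq t\leq L$ put $t'=t(1+\eps)^{-1/2}$, so that $t'<L$ and $t-t'\leq\eps L$. On $\cE$, the inequality $d(Y,A)\leq t'$ implies $w(A)\leq t^2$, by (A3)(a) and \eqref{eq:quad}. Theorem \ref{theorem:2} and \eqref{eq:shift} give
$$\Prob(w(A)\leq t^2)\geq\Phi(a'+t')-C\eps L\geq\Phi(a+t)-C\eps L.$$
For $t>L$ use the case $t=L$ and $1-\Phi(L-1)\leq C\eps$. The remaining claims follow from Proposition \ref{proposition:1}.

(ii) The upper bound is in Proposition \ref{proposition:1}. If $\psi$ is continuous and $\hat\theta>\theta$, then $\mle$ is at positive distance from $\{\psi\leq\theta\}$. On $\cE$, it follows from (A3)(a) and \eqref{eq:quad} that $r(\theta)>0$. Definition \ref{definition:1} with $u=\half$ gives $\Prob(\hat\theta>\theta)\leq\half+e_0+\eps$. The other tail is treated in the same way, so $\beta\leq e_0+\eps$.

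(iii) Rescale $\tau$ so that $|v|=1$. On $\cE$ we have $\hat\tau=v^\top S+R_1$, where
$$R_1=v^\top R+\{\tau(\mle)-v^\top\mle\}$$
is $5K\eps$-Lipschitz. Extend $R_1$ as above. The law of $X$ satisfies \eqref{eq:P} with constant $1$, and so its $1$-Lipschitz functions have exponential tails about their means, with absolute constants \citep{BL97}. Hence $|R_1-\E R_1|\leq C\eps L$ with probability at least $1-\eps$.

The centred summands $h_i$ of $v^\top S$ are $\eps$-Lipschitz and have total variance one. Applying \eqref{eq:P} to $h_i$ and $h_i^2$, after smoothing and truncation, we get
$$\E h_i^4\leq(\E h_i^2)^2+4\eps^2\E h_i^2\leq5\eps^2\E h_i^2.$$
Thus $\sum_i\E|h_i|^3\leq5^{1/2}\eps$. By the Berry--Esseen theorem there is a number $c$ such that $\hat\tau-c$ is within $C\eps L$ of ${\rm N}(0,1)$ in Kolmogorov distance. Every median then satisfies $|m-c|\leq C\eps L$, so the same holds for $\hat\tau-m$.

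It remains to compare $r(m)$ with $\hat\tau-m$ on $\cE$. Suppose $\hat\tau\geq m$, the other case being symmetric, and let $A=\{\tau\leq m\}$. On the ball of radius $L$ about $\mle$, the function $\tau$ is $(1+\eps)$-Lipschitz and decreases at rate at least $1-\eps$ in the direction $-v$. Therefore
$$|\min\{d(\mle,A),L\}-\min\{\hat\tau-m,L\}|\leq2\eps L.$$
By (A3)(a) and \eqref{eq:quad},
$$|\min\{r(m),L\}-\min\{d(\mle,A),L\}|\leq\eps L.$$
So $r(m)$ and $\hat\tau-m$, truncated to $[-L,L]$, differ by at most $3\eps L$ on $\cE$. Since $1-\Phi(L-1)\leq C\eps$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:4}]
We verify (A1)--(A3) with $\eps=C\gamma$, where $\gamma=\lambda^{1/5}$, and with a Lipschitz constant for $U(0;\cdot)$ that depends only on $K$. Rescaling the observations gives (A1), and changes Lipschitz constants by a factor $K^{1/2}$. The variable $l_\eta(X_i,\eta_i)$ is a Lipschitz function of $X_i$, so it has exponential tails. As $l_{\eta\eta}$ is bounded, we may differentiate under the integral sign to get $\E l_\eta=0$ and $\Var\,l_\eta=-\E l_{\eta\eta}=\iota_i$.

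An affine change of parameter leaves $\lambda$ unchanged. We may therefore assume that the linear predictors are $\eta_i+z_i^\top\omega$ and that $\sum_i\iota_iz_iz_i^\top=I_p$. For every unit vector $v$ we then have $\sum_i(z_i^\top v)^2\leq K$ and $(z_i^\top v)^2\leq K\lambda$. Since $U_i(0;x_i)=z_il_\eta(x_i,\eta_i)$ and $|l_{\eta x}|\leq K$, this gives (A2). By splitting $J$ into sets of size at most $p$, we also get
\begin{equation}\label{eq:J}
  \sum_{i\in J}(z_i^\top v)^2\leq C\lambda\gamma^{-3}=C\gamma^2
  \qquad\mbox{whenever }|J|\leq64Kp\gamma^{-3}.
\end{equation}

Let $B=\{|\omega|\leq8(p/\gamma)^{1/2}\}$. For $\omega\in B$, the set $J=\{i:|z_i^\top\omega|>\gamma\}$ has at most $64Kp\gamma^{-3}$ elements. In passing from $\eta_i$ to $\eta_i+z_i^\top\omega$, each of $l_{\eta\eta}$ and $l_{\eta x}$ changes by at most $K\gamma$ if $i\notin J$, and by at most $2K$ if $i\in J$. By \eqref{eq:J}, for all $x$ and all unit $v$,
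$$|v^\top\{j(\omega;x)-j(0;x)\}v|\leq C\gamma,\qquad
|\nabla_x\,v^\top\{U(\omega;x)-U(0;x)\}|^2\leq C\gamma^2.$$
The sample space is convex, so the second inequality gives (A3)(c).

Next, $v^\top\{j(0;X)-I_p\}v=\sum_i\chi_i(z_i^\top v)^2$, where the $\chi_i$ are independent, centred and bounded by $K$. At most $Kp\gamma^{-3}$ indices have $(z_i^\top v)^2>\gamma^3/p$, and by \eqref{eq:J} they contribute at most $C\gamma^2$. Over the other indices, $\sum(z_i^\top v)^4\leq K\gamma^3/p$. By Hoeffding's inequality, their contribution exceeds $\gamma$ in absolute value with probability at most $2\exp\{-p/(2K^3\gamma)\}$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^p$ points. For small $\gamma$, we find that $\|j(0;X)-I_p\|\leq C\gamma$ with probability at least $1-\gamma$. By Markov's inequality, $|U(0;X)|\leq(p/\gamma)^{1/2}$ with probability at least $1-\gamma$. Let $\cE$ be the intersection of these two events. Then (A3)(b) holds.

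On $\cE$ we have $j\succeq\half I_p$ on $B$, so
$$\ell(\omega)-\ell(0)\leq(p/\gamma)^{1/2}|\omega|-|\omega|^2/4<0
\qquad\mbox{for }|\omega|=5(p/\gamma)^{1/2}.$$
By concavity, $\mle$ exists, is unique, and satisfies $|\mle|\leq5(p/\gamma)^{1/2}$. Since $L\leq\log(1/\gamma)\leq\gamma^{-1/2}$, the ball of radius $2L$ about $\mle$ lies in $B$. On its boundary $w\geq2L^2$, so by convexity of $w$ it contains $\{w\leq L^2\}$. This is (A3)(a), and Theorem \ref{theorem:3} applies.
\end{proof}

\begin{lemma}\label{lemma:1}
Let $X$ satisfy \eqref{eq:P} with constant $1$. Let $V=V(X)$ be positive, bounded and continuously differentiable, with $|\nabla V|\leq V/8$, mean $\mu$ and variance $\sigma^2$. Then
$$\sigma^2\leq\mu^2/63,\qquad\E(V-\mu)^4\leq\mu^2\sigma^2,\qquad
\sigma^2/\mu\leq3\{\E(V\log V)-\mu\log\mu\}.$$
\end{lemma}

\begin{proof}
By homogeneity take $\mu=1$, and put $h=V-1$. Applying \eqref{eq:P} to $h$ gives $\sigma^2\leq(1+\sigma^2)/64$, which is the first claim. Applying it to $h^2$ gives
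$$\E h^4-\sigma^4\leq\E(h^2V^2)/16\leq(\sigma^2+\E h^4)/8.$$
Hence $\E h^4\leq\sigma^2$, and so $\E|h|^3\leq\sigma^2$. The fourth derivative of $u\log u$ is positive, so $V\log V\geq h+h^2/2-h^3/6$. Taking expectations gives $\E(V\log V)\geq\sigma^2/3$.
\end{proof}

\begin{lemma}\label{lemma:2}
If a random variable $M$ takes values in $(0,1)$ and has mean $\mu$, then
$$\cI(\mu)^2\leq\{\E\,\cI(M)\}^2+\Var\,M+\frac{\E|M-\mu|^3}{\min(\mu,1-\mu)}.$$
\end{lemma}

\begin{proof}
Let $0<x\leq y\leq\mu$. By concavity $\cI(y)\geq\cI(\mu)y/\mu$. Moreover,
$$(y-x)\frac{\mu}{y}=(y-x)+(\mu-y)\frac{y-x}{y}\leq(y-x)+(\mu-y)\frac{\mu-x}{\mu}.$$
Since $\cI''=-1/\cI$, Taylor's formula gives
$$\cI(\mu)+\cI'(\mu)(x-\mu)-\cI(x)=\int_x^\mu\frac{y-x}{\cI(y)}\,dy
\leq\frac1{2\cI(\mu)}\Big\{(x-\mu)^2+\frac{|x-\mu|^3}{\mu}\Big\}.$$
By symmetry, the same bound holds for $x>\mu$ with $1-\mu$ in the last denominator. Substitute $M$ for $x$, take expectations, and multiply by $\cI(\mu)+\E\,\cI(M)$, which is at most $2\cI(\mu)$.
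\end{proof}

\end{document}
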